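# Nearly Bayes-optimal object extraction from planar images in a bounded number of birth and death sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planar scene drawn from a hard core Gibbs process with bounded finite-range interactions. Each pixel has one of finitely many classes, determined by the nearby objects. It is observed through independent noise with finitely many grey levels, and the grey level laws of the classes are strictly positive and linearly independent. We prove that the multiple birth and death chain of the posterior, with a small fixed step, reproduces the local posterior laws of the classes to any prescribed average accuracy in a number of sweeps independent of the image size. No condition on the density, the interaction strength or the noise level is needed. The proof rests on a theorem on planar random fields with an area law for information: given such an image, knowledge of the scene outside a large square is asymptotically useless for inferring the classes inside it. This theorem fails in dimension three. The bounds are explicit but far too large for numerical use.

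**Key-words:** object extraction, birth and death dynamics, Bayes risk, conditional mixing

## 1 Introduction

Descombes, Minlos and Zhizhina [1] introduced the multiple birth and death algorithm, which updates a whole configuration of objects at each sweep, and used it on images with millions of pixels. Their convergence theorem, like those of [2, 3], concerns the minima of an energy in one fixed domain. It leaves two questions open. How does the number of sweeps grow with the image? And how good is the output, as an estimate of the true scene, compared with the best possible one?

We study both questions in the Bayesian object model of Baddeley and van Lieshout [4]. In mean field inference problems the optimal error can jump at a critical noise level, and near such a jump local dynamics are believed to miss the optimum [5]. We prove, under the assumptions of Section 2, that planar images do not behave in this way:

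1) at every noise level, the posterior law of the pixel classes forgets, on average, what the scene is far away;

2) any law at small relative entropy per pixel from the posterior has nearly the same local class marginals, and the Bayes risk is continuous in the noise, uniformly in the image size;

3) the birth and death chain attains these marginals, and hence the Bayes risk of any local loss on the classes, up to $\varepsilon$, from any start and in a number of sweeps that does not depend on the image size.

The prior may be inhomogeneous and may have phase transitions.

The closest earlier results are the following. El Alaoui and Montanari [6] show that local algorithms are nearly optimal on amenable graphs once a small fraction of the hidden variables is revealed, for almost every value of this fraction. Such an averaging argument says nothing at a given critical point. Rebeschini and van Handel [7] conjectured that mixing of a planar binary Markov field survives conditioning on noisy observations of its sites, and proved this for monotone fields. Corollary 1 proves it for all stationary fields. Our use of dimension two is inspired by the rounding theorem of Aizenman and Wehr [8] and its quantitative forms [9, 10]. These assume independent disorder and, without monotonicity, control signed spatial averages. Here the disorder is the image, which is correlated, and we control the absolute errors of the marginals. The proof combines a change of measure with the area theorem of coding theory [11].

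On the dynamical side, the decay of free energy goes back to Holley [12]. Guarantees without rapid mixing are known for weak recovery in mean field models [13], for optimization on minor-free graphs [14], and for the random field Ising model under a correlation decay assumption [15]. The new step here is the passage from a nearly minimal free energy to the posterior marginals.

## 2 Description of the model

### 2.1 Configuration space

Let $\Lambda=\{1,\dots,N\}^2$ be the set of pixels and $V=[\frac12,N+\frac12]^2$. An object $\theta$ consists of a center in $V$ and a mark, such as a radius or a shape, in a standard probability space. We write $d\theta$ for the product measure. The space $\Gamma(V)$ consists of the configurations whose centers are at Euclidean distance at least $d_0>0$ from each other. We denote by $\lambda$ the Lebesgue–Poisson measure.

All other distances are taken in the maximum norm, and $r\ge d_0$ is an integer. A *window* $W$ is a $w\times w$ square of pixels, with $w$ fixed.

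### 2.2 Energy function

We make three assumptions.

1) The scene $X$ has a density proportional to $z^{|\gamma|}e^{-U(\gamma)}$ on $\Gamma(V)$. The increment $U(\gamma\cup\theta)-U(\gamma)$ is bounded by $b$ in absolute value, and depends only on $\theta$ and on the objects within distance $r$ of it.

2) Pixel $n$ has a class $\kappa_n(\gamma)$ in a finite set, which depends only on the objects within distance $r$ of $n$.

3) Given $X$, the grey levels $Y_n$ are independent with laws $p_{\kappa_n(X)}$. The laws $p_a$ are strictly positive on a finite set and linearly independent.

For two classes, linear independence just means $p_0\ne p_1$. The constants $c,C>0$ depend only on $d_0,r,b,z,w$ and $(p_a)$, and may change from line to line.

The posterior $\mu^Y$ is the Gibbs distribution with activity $z$, inverse temperature $1$ and energy
$$H(\gamma)=U(\gamma)-\sum_{n\in\Lambda}\log p_{\kappa_n(\gamma)}(Y_n).$$
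Its increment $E(\theta,\gamma)=H(\gamma\cup\theta)-H(\gamma)$ has range $2r$, and $|E|\le C$ for every image.

We write $\|\cdot\|$ for the total variation distance, $S$ for the Shannon entropy, $I$ for the mutual information and $\operatorname{Ent}$ for the relative entropy. Two laws on $\Gamma(V)$ are compared through
$$\|\nu-\nu'\|_w=\frac1{|\Lambda|}\sum_{W\subset\Lambda}\|\nu(\kappa_W\in\cdot)-\nu'(\kappa_W\in\cdot)\|.$$
Finally, $\omega(t)=(\log\log t)^{-1/4}$ for $t\ge16$.

## 3 Convergence of posterior measures

The first theorem does not involve objects. Let $(X_n)$ be any random field on a set $\Lambda\subset\mathbb Z^2$, with values in a standard Borel space. Let $\kappa_n$ be a function of $X_n$, and let $Y$ be as in assumption 3). We say that the *area law* holds in a square $D\subset\Lambda$ if
$$I(Y_B;X_{\Lambda\setminus B})\le A\ell\quad\text{for every square } B\subset D \text{ of side }\ell. \tag{1}$$
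Every finite-state, finite-range Markov field satisfies (1), because this information is bounded by the entropy of a boundary layer.

**Theorem 1.** *If (1) holds in a square $D$ of side $R\ge16$, then*
$$\sum_{W\subset D}\mathbb E\,\big\|P(\kappa_W\in\cdot\mid Y_D,X_{\Lambda\setminus D})-P(\kappa_W\in\cdot\mid Y_D)\big\|\le C R^2\omega(R),$$
*where $C$ depends only on $A$, $w$ and $(p_a)$.*

The idea is as follows. The exterior of a square of side $\ell$ is worth little more than a fraction of order $1/\ell$ of its pixels. In the plane, corrupting such a fraction is only an ordinary fluctuation of the noise.

**Proof.** We may suppose that $R$ is large. Let $K\ge2$ be an integer, put $\ell_j=wK^{2j}$, and let $J$ be the largest index with $\ell_J\le\sqrt R$. Take nested tilings by squares of sides $\ell_0,\dots,\ell_J$. Keep the $\ell_J$-tiles contained in $D$; they cover all but $CR^{3/2}$ of its pixels. The $\ell_0$-tiles are windows, and "avg" denotes the average over those that are kept. It suffices to bound this average, since $w^2$ shifts of the tilings account for all windows.

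*Step 1: choice of a scale.* Let $B_j$ be the $\ell_j$-tile containing $W$, and set
$$h_j=\operatorname{avg}S(Y_W\mid Y_{B_j\setminus W},X_{\Lambda\setminus B_j}).$$
Given $X_{\Lambda\setminus B_j}$, the grey levels outside $B_j$ are independent noise. So $Y_{B_j\setminus W}$ may be replaced by $Y_{\Lambda\setminus W}$, and $0\le h_0\le\dots\le h_J\le C$. Fix $j<J$ with $h_{j+1}-h_j\le C/J$. Write $B=B_{j+1}$, $B'=B_j$ and $\ell=\ell_{j+1}$.

Let $\pi_W(\cdot\mid X,Y)$ be the law of $Y_W$ given $(Y_{B\setminus W},X_{\Lambda\setminus B})$, and define $\pi'_W$ in the same way with $B'$. Both are bounded below by $c$. Since $h_{j+1}-h_j=\operatorname{avg}\mathbb E\operatorname{Ent}(\pi'_W|\pi_W)$, Pinsker's inequality gives
$$\operatorname{avg}\mathbb E\|\pi_W-\pi'_W\|^2\le C/J. \tag{2}$$

*Step 2: exchanging the exterior for erasures.* Let $Y^s$ be the image in which each window of the tiling is erased independently with probability $s$. Put $Z=X_{\Lambda\setminus B}$. The chain rule, with the windows ordered by independent uniform labels, gives
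$$\int_0^1\sum_{W\subset B}\Big[S(Y_W\mid Y^s_{B\setminus W})-S(Y_W\mid Y^s_{B\setminus W},Z)\Big]ds=I(Y_B;Z)\le A\ell .$$
The bracket is nonnegative, and both of its terms increase with $s$. From now on let $s=K/\ell$. Restricting the integral to $[0,s]$, we get
$$\operatorname{avg}S(Y_W\mid Y_{B\setminus W})\le\operatorname{avg}S(Y_W\mid Y^s_{B\setminus W},Z)+C/K. \tag{3}$$

*Step 3: hiding the erasures.* Fill the erased windows with independent uniform grey levels, and call the result $\tilde Y$. Given $X$, the windows of $\tilde Y$ are independent. By positivity of the $p_a$, the likelihood ratio of each of them with respect to the same window of $Y$ has second moment at most $1+Cs^2$.

Hence the likelihood ratio on $B\setminus W$ has second moment at most $e^{Cs^2\ell^2}=e^{CK^2}$. On $B'\setminus W$ the bound is $e^{C/K^2}$, so there the two laws are within $C/K$ in total variation.

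The law $\pi_W(\cdot\mid X,\tilde Y)$ is a randomized predictor of $Y_W$ which uses only $Y^s_{B\setminus W}$ and $Z$. Therefore
$$
\begin{aligned}
S(Y_W\mid Y^s_{B\setminus W},Z)&\le-\mathbb E\log\pi_W(Y_W\mid X,\tilde Y)\\
&\le-\mathbb E\log\pi'_W(Y_W\mid X,\tilde Y)+C\,\mathbb E\|(\pi_W-\pi'_W)(\cdot\mid X,\tilde Y)\|\\
&\le S(Y_W\mid Y_{B'\setminus W},X_{\Lambda\setminus B'})+\frac CK+Ce^{CK^2}\big(\mathbb E\|\pi_W-\pi'_W\|^2\big)^{1/2}.
\end{aligned}
$$
In the last line we replaced $\tilde Y$ by $Y$. We used the total variation bound for the first term and the Cauchy–Schwarz inequality for the second. Together with (2) and (3), this yields
$$\operatorname{avg}S(Y_W\mid Y_{B\setminus W})-h_j\le C/K+Ce^{CK^2}J^{-1/2}. \tag{4}$$
Take $K=\lfloor c_1\sqrt{\log\log R}\rfloor$ with $c_1$ small. Since $J\ge c\log R/\log K$, the right side of (4) is at most $C/K$.

*Step 4: from grey levels to classes.* As $B'\subset B\subset D$, the left side of (4) is at least $\operatorname{avg}I(Y_W;X_{\Lambda\setminus D}\mid Y_{D\setminus W})$. By Pinsker's inequality, the laws of $Y_W$ given $Y_{D\setminus W}$, with and without $X_{\Lambda\setminus D}$, are at average distance at most $CK^{-1/2}$.

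These laws are the images of the corresponding laws of $\kappa_W$ under a fixed linear map. This map is injective, since tensor products of linearly independent families are linearly independent. So the same bound holds for the laws of $\kappa_W$. Conditioning further on $Y_W$ is a Lipschitz operation, because the likelihoods are bounded below. $\square$

**Corollary 1.** *Let $X$ be a stationary finite-state, finite-range Markov field on $\mathbb Z^2$, observed as in assumption 3) with $\kappa_n=X_n$. Then, for every finite set $F$,*
$$\mathbb E\|P(X_F\in\cdot\mid Y,X_{D^c})-P(X_F\in\cdot\mid Y)\|\to0\quad\text{as } D\uparrow\mathbb Z^2 .$$

**Proof.** We may take $F$ to be a window. By Theorem 1 and stationarity, some square $D\supset F$ makes the term of $F$ in Theorem 1 smaller than a given $\varepsilon$. For $D'\supset D$, both $\sigma(Y)$ and $\sigma(Y,X_{D'^c})$ lie between $\sigma(Y_D)$ and $\sigma(Y,X_{D^c})$. By Jensen's inequality the quantity to be estimated is at most $2\varepsilon$ for $D'$. $\square$

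The restriction to the plane in Theorem 1 is necessary.

**Theorem 2.** *There are a finite state space, a map from it to two classes and a constant $c_0>0$ with the following property. Let each class be flipped with probability $1/4$. For arbitrarily large cubes $\Lambda\subset\mathbb Z^3$, with interior $D$, there is a nearest neighbor Markov field on $\Lambda$ such that*
$$\sum_{n\in D}\mathbb E\|P(\kappa_n\in\cdot\mid Y_D,X_{\Lambda\setminus D})-P(\kappa_n\in\cdot\mid Y_D)\|\ge c_0|D|.$$

The proof is in Appendix A. These fields are inhomogeneous and have hard constraints; they are not object processes.

We now return to the model of Section 2, and let $P$ be the law of $(X,Y)$.

**Theorem 3.** *Let $0<\eta\le1/16$. There are laws $\psi_W(Y)$, depending only on the pixels within distance $\eta^{-1/4}$ of $W$, such that every law $P'$ with $\operatorname{Ent}(P'|P)\le\eta|\Lambda|$ satisfies*
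$$\frac1{|\Lambda|}\sum_W\mathbb E'\|P'(\kappa_W\in\cdot\mid Y)-\psi_W(Y)\|\le C\omega(1/\eta). \tag{5}$$
*In particular, for any family of laws $\nu^Y$ on $\Gamma(V)$,*
$$\mathbb E\operatorname{Ent}(\nu^Y|\mu^Y)\le\eta|\Lambda|\quad\Longrightarrow\quad\mathbb E\|\nu^Y-\mu^Y\|_w\le C\omega(1/\eta). \tag{6}$$

**Proof.** Statement (6) follows by applying (5) to $P$ and to $P(dY)\nu^Y(d\gamma)$. If $N<\eta^{-1/4}$, take for $\psi_W$ the posterior marginals and use Pinsker's inequality. So let $\eta$ be small and $N\ge\eta^{-1/4}$.

*The area law.* Let $X_n$ be the set of objects within distance $r$ of $n$. Let $B$ be a square of side $\ell$. Given $X_{\Lambda\setminus B}$, the remaining objects have a Gibbs distribution with a boundary condition. This condition acts only on a layer of area $C\ell$, which contains at most $C\ell$ objects. It changes the energy by at most $C\ell$. Moreover, the normalizing factors with and without it are both within a factor $e^{C\ell}$ of the one in which the layer is empty.

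Thus the conditional law has density at most $e^{C\ell}$ with respect to one fixed law, that with empty boundary condition. The information between the remaining objects and $X_{\Lambda\setminus B}$ is therefore at most $C\ell$. All but $C\ell$ pixels of $B$ depend only on the remaining objects, and (1) follows. This argument uses only the conditional law given $X_{\Lambda\setminus B}$.

*One estimator for all boundary conditions.* Tile $\Lambda$ by squares of side $R=\lceil\eta^{-1/8}\rceil$. Let $G$ consist of the boundary pixels of the tiles and of the pixels left over. Let $D$ run over the interiors of the tiles. At most $C(1/R+R/N)|\Lambda|$ windows are not contained in some $D$. They are negligible in (5), and we give them constant $\psi_W$.

Given $X_G=\tau$, the pairs $(X_D,Y_D)$ are independent. For $W\subset D$ put
$$k_W(\tau,Y_D)=P(\kappa_W\in\cdot\mid X_G=\tau,Y_D),\qquad Z_D=\sum_{W\subset D}\|k_W(X_G,Y_D)-\psi_W(Y_D)\|.$$
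We claim that $\psi$ can be chosen so that
$$\mathbb E[Z_D\mid X_G=\tau]\le CR^2\omega(1/\eta)\quad\text{for every }\tau. \tag{7}$$
Give $\tau$ any finitely supported law, keeping the conditional law given $X_G$. The area law still holds in $D$. By Theorem 1, some $\psi$ satisfies (7) on average over $\tau$. The left side of (7) is convex and continuous in $\psi$, which ranges over a compact convex set of finite dimension. The minimax theorem gives one $\psi$ for any finite set of $\tau$, and compactness gives one for all $\tau$.

*Passage to $P'$.* Given $X_G$, the variables $Z_D\in[0,R^2]$ are independent under $P$. By (7) and Hoeffding's lemma, for $t>0$,
$$\log\mathbb E\,e^{t\sum_DZ_D}\le\big(Ct\,\omega(1/\eta)+t^2R^2\big)|\Lambda|.$$
The inequality $\mathbb E'f\le\operatorname{Ent}(P'|P)+\log\mathbb Ee^f$, used with $t=\sqrt\eta/R$, gives
$$\mathbb E'\sum_DZ_D\le\big(C\omega(1/\eta)+2R\sqrt\eta\big)|\Lambda|. \tag{8}$$

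Next, $P(\cdot\mid X_G,Y)$ is a product over the tiles. By the chain rule and superadditivity, the relative entropies of the tile marginals of $P'(\cdot\mid X_G,Y)$ have expected sum at most $\eta|\Lambda|$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\sum_D\sum_{W\subset D}\mathbb E'\|P'(\kappa_W\in\cdot\mid X_G,Y)-k_W\|\le R\sqrt\eta\,|\Lambda|. \tag{9}$$
Add (8) and (9), and remove the conditioning on $X_G$ by Jensen's inequality. This proves (5). $\square$

## 4 A continuous-time dynamics

We use the generator of [1] at inverse temperature $1$:
$$(Lf)(\gamma)=\sum_{\theta\in\gamma}a_\theta(\gamma)\big(f(\gamma\setminus\theta)-f(\gamma)\big)+z\int_{\gamma\cup\theta\in\Gamma(V)}\big(f(\gamma\cup\theta)-f(\gamma)\big)d\theta,$$
where $a_\theta(\gamma)=e^{E(\theta,\gamma\setminus\theta)}\in[c,C]$. It is bounded and reversible with respect to $\mu^Y$. Let $\nu_T$ be the law of the process at time $T$.

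**Theorem 4.** *For every image $Y$, every $\nu_0$ with bounded density with respect to $\mu^Y$, and every $T\ge C$,*
$$\operatorname{Ent}(\nu_T|\mu^Y)\le\frac{C|\Lambda|}{\sqrt{\log T}}+e^{-\sqrt T}\operatorname{Ent}(\nu_0|\mu^Y).$$

The proof is in Appendix B.

## 5 Approximation process

One sweep of the chain $(\gamma_k)$, with step $\delta\le1$, has two parts.

- **Death.** Each object is removed, independently, with probability $\delta a_\theta/(1+\delta a_\theta)$.
- **Birth.** A Poisson configuration of intensity $z\delta$ is proposed. A proposal is kept unless it violates the hard core with a survivor or with another proposal.

This is the scheme of [1], with the hard core enforced by discarding instead of conditioning. A sweep costs $O(|\Lambda|)$ local operations on average.

**Theorem 5.** *For every image and all initial configurations:*

*1) the chain can be coupled with the continuous-time process $\gamma'_t$ so that*
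$$\mathbb E|\gamma_k\triangle\gamma'_{k\delta}|\le e^{Ck\delta}\big(|\gamma_0\triangle\gamma'_0|+C\delta|\Lambda|\big);$$

*2) $\mathbb E|\gamma_k\cap\gamma_0|\le Ce^{-ck\delta}|\Lambda|$, and $\gamma_k\setminus\gamma_0$ has density at most $e^{C|\Lambda|}$ with respect to $\mu^Y$.*

The proof is in Appendix C. Let $Q^Y_{\delta,k}(\gamma_0)$ be the law of $\gamma_k$.

**Main theorem.** *Under assumptions 1)–3), for every $\varepsilon>0$ there are $\delta_0>0$ and $t_0<\infty$, depending only on $\varepsilon,d_0,r,b,z,w$ and $(p_a)$, such that for every image size $N$, every $\delta\le\delta_0$ and every $k\ge t_0/\delta$,*
$$\mathbb E\,\sup_{\gamma_0\in\Gamma(V)}\big\|Q^Y_{\delta,k}(\gamma_0)-\mu^Y\big\|_w\le\varepsilon .$$

**Proof.** Since $Y$ takes finitely many values, it suffices to treat an arbitrary start $\gamma_0=\gamma_0(Y)$. Let $T$ be large, $t_0>T+1$ and $m=\lceil T/\delta\rceil$. Start the continuous-time process from $\gamma_{k-m}\setminus\gamma_0$, run it for time $m\delta$, and call its law $\nu^Y$.

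By Theorem 5, part 2), its initial relative entropy is at most $C|\Lambda|$. By Theorem 4, $\operatorname{Ent}(\nu^Y|\mu^Y)\le C|\Lambda|/\sqrt{\log T}$. By (6), we can fix $T$, independently of $N$, so that $\mathbb E\|\nu^Y-\mu^Y\|_w\le\varepsilon/2$.

An object affects at most $C$ windows. Hence Theorem 5 gives
$$\|Q^Y_{\delta,k}(\gamma_0)-\nu^Y\|_w\le Ce^{CT}\big(e^{-c(t_0-T-1)}+\delta\big).$$
This is at most $\varepsilon/2$ for $t_0$ large and $\delta_0$ small. $\square$

**Remark.** The start is arbitrary, so the last $t_0/\delta$ sweeps may be preceded by any cooling procedure. The theorem concerns the pixel classes, and asserts nothing about marks that leave no trace in them. The resulting bound on $t_0/\delta_0$ is a tower of exponentials in $1/\varepsilon$ of fixed height.

## 6 Application to object detection

### 6.1 Model

Take discs of radius $\rho\ge1$ with the overlap penalty of [1],
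$$U(\gamma)=\sum_{\{x,x'\}\subset\gamma}\max\big(0,1-|x-x'|_2/2\rho\big).$$
Let $\kappa_n=1$ if pixel $n$ is covered by a disc, and $\kappa_n=0$ otherwise. Assumptions 1)–3) hold for any two distinct positive grey level laws. The data term must be the log-likelihood; the contrast term used in [1] is not covered.

In general, suppose that in each window we take a decision $u$ from a finite set, with a loss $g_W(u,\kappa_W)\in[0,1]$. The risk of a rule is its expected total loss divided by $|\Lambda|$. The Bayes risk $\mathcal R^*$ is the minimum over all rules that use the whole image, with no limit on computation.

The fraction of misclassified pixels is one example. If $d_0>2\rho+2$, the digitized discs are the connected components of the covered set. Whether a given pixel is the first pixel of an object can then be read in a bounded window. So the number of false alarms plus misdetections, with objects located by their first pixel, is another example, up to border effects.

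### 6.2 Algorithm

- Choose $\delta_0,t_0$ by the Main theorem, and run the chain with step $\delta_0$ from any configuration.
- Record the configuration every $\lceil t_0/\delta_0\rceil$ sweeps, $m$ times.
- In each window, take the decision with the smallest loss averaged over the records.

### 6.3 Results

**Corollary 2.** *Under assumptions 1)–3), the risk of this algorithm is at most $\mathcal R^*+2\varepsilon+C/\sqrt m$. Its expected number of local operations is linear in the number of pixels.*

**Proof.** In each window, compare the empirical law of the records with the average of their conditional laws given $Y$ and the past. The difference is an average of $m$ bounded martingale differences, so its expected norm is at most $C/\sqrt m$. By the Main theorem, the conditional laws are on average within $\varepsilon$ of the posterior. A decision that is optimal for a law at distance $e$ from the posterior loses at most $2e$. $\square$

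**Corollary 3.** *Under assumptions 1)–3), replace the laws $p_a$ by laws $p'_a$ with $|\log(p'_a/p_a)|\le\eta\le1/16$. Then the Bayes risk changes by at most $C\omega(1/\eta)$, for every image size.*

**Proof.** The new joint law satisfies $\operatorname{Ent}(P'|P)\le\eta|\Lambda|$. By Theorem 3, the rule that is optimal for $\psi_W$ is within $C\omega(1/\eta)$ of the Bayes risk in both models. Each of its decisions reads at most $C\eta^{-1/2}$ pixels. The two images can be coupled so that each pixel differs with probability at most $\eta$. The two risks of this rule thus differ by at most $C\sqrt\eta$. $\square$

## 7 Conclusion

For the planar models of Section 2, the optimal local error cannot jump as the noise varies, and the multiple birth and death chain approaches it in linear time. Both facts come from Theorem 1, which needs only an area law and is false in dimension three.

We do not know the true rate in Theorem 1, nor whether a stationary object process in dimension three can have a discontinuous Bayes risk.

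## Appendix A. Proof of Theorem 2

**A hierarchical code.** A system of level $k$ consists of independent uniform data bits, a vector $U_k$ of $b_k$ *exported* bits, and some *published* bits. The exported and published bits are linear functions of the data over $\mathbb F_2$. Let $O_k$ consist of the noisy data and the published bits. At level $0$ there is one data bit, which is exported, and nothing is published. Entropies are now measured in bits.

Let $m$ be a large power of $2$ and $m_k=2^km$. To build level $k+1$, take $M=m_k^3$ independent copies $(U^i,O^i)$ of level $k$. Set
$$u=(U^1,\dots,U^M),\qquad h=S(U_k\mid O_k),\qquad t=\lceil m_k^{8/5}b_k\rceil,$$
$$a=\max(0,\lfloor Mh-t\rfloor),\qquad b_{k+1}=3t\le m_k^{17/10}b_k .$$
Multiply $u$ by a Toeplitz matrix with $a+b_{k+1}$ rows. Publish the first $a$ bits of the product, in addition to those published by the copies, and export the others.

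We claim that some matrix has the following properties, with $\varepsilon_k=Cm_k^{-1/5}$.

(a) The vector $u$ can be recovered from $(O_{k+1},U_{k+1})$ with error probability at most $\varepsilon_k$.

(b) Up to a total variation error whose average over $i$ is at most $\varepsilon_k$, the newly published vector is uniform and independent of the pair formed by the whole $i$-th copy and $(O^j)_{j\ne i}$.

The variable $-\log_2P(U_k\mid O_k)$ has mean $h\le b_k$. It exceeds $b_k+v$ with probability at most $2^{-v}$, so its variance is at most $Cb_k^2$. By Chebyshev's inequality, a sum of $M$ or $M-1$ copies is within $t/2$ of its mean, except with probability $Cm_k^{-1/5}$.

A uniformly random Toeplitz matrix sends each nonzero vector to a uniform vector. For (a) we argue as in [17]. Given the observations, at most $2^{Mh+t/2}$ values of $u$ are typical. We know at least $Mh+t$ bits of the product, so a wrong typical value matches them with probability at most $2^{-t/2}$.

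For (b), suppose that $a>0$. The typical values of $(U^j)_{j\ne i}$ have conditional probability at most $2^{-a-t/4}$. The leftover hash lemma [18] states that a universal hash to $a$ bits of a source with atoms at most $2^{-a-v}$ is, on average, within $2^{-v/2}$ of uniform. We apply it to the typical part. Both errors are thus small on average over the matrix, which proves the claim.

Choose $m$ with $\sum_k\varepsilon_k\le0.01$. Iterating (a), each data bit can be guessed from $(O_k,U_k)$ with error at most $0.01$. Iterating (b), the best guess from $O_k$ alone has error at least $0.24$, on average over the data bits. These errors are unchanged if all published bits are conditioned to be zero, as one sees by subtracting a coset representative from the data.

**Layout in $\mathbb Z^3$.** We use a routing in the spirit of [20]. Polynomials of degree $n$ over $\mathbb F_2$ can be multiplied with $O(n\log n\log\log n)$ gates [19]. So the step from level $k$ to level $k+1$ is computed by a circuit of fan-in and fan-out at most two, with $s_k\le C(Mb_k)^{11/10}$ nodes.

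Let $\ell_0$ be a power of $2$ and $\ell_{k+1}=m_k\ell_k$. Then $b_k\le(\ell_k/\ell_0)^{1.7}$ and $\ell_k/\ell_0\ge2^{k(k-1)/2}$. For $\ell_0$ large it follows that, for all $k$,
$$s_k\le Cm_k^{3.3}(\ell_k/\ell_0)^{1.87}\le(\ell_k/2^{k+2})^2. \tag{10}$$
Say that an integer has *type* $k$ if it is an odd multiple of $2^k$. A vertical line has type $k$ if both of its horizontal coordinates do.

By induction, we lay out level $k$ in $\{0,\dots,\ell_k-1\}^3$, with the exported bits carried by any prescribed distinct vertical lines of type $k$. At level $0$, the site of height $1$ on the line is called the data site.

For the next level, place the $M$ copies in the subcubes. By (10), their export lines can all be chosen distinct. Extend these lines to the full height. Give each gate its own vertical line of type $k+1$, carrying its inputs and its value; the exported bits get the prescribed lines. Realize each wire by two horizontal segments at a height of type $k$.

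Each vertical coordinate plane contains at most $C\ell_{k+1}/2^k$ wire ends, and there are $\ell_{k+1}/2^{k+1}$ such heights. A greedy choice of heights therefore puts at most $C$ segments on each horizontal line. A site used in this step has two coordinates of type $k$ or $k+1$, so it is used in at most two steps. Each site thus carries a bounded number of bits.

Let $\Lambda=\{0,\dots,\ell_k\}^3$, and let $X_n$ list the bits carried by site $n$. Its first entry, the class, is the data bit at a data site and $0$ elsewhere. Give $X$ the uniform law on the assignments that respect the wires and gates and have all published bits zero. This is a nearest neighbor Markov field.

The vector $U_k$ can be read on the bottom face. Hence $X_{\Lambda\setminus D}$ lowers the average guessing error at the data sites by at least $0.23$. These sites have density $\ell_0^{-3}$, and the optimal guessing error is $1$-Lipschitz in the posterior. $\square$

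## Appendix B. Proof of Theorem 4

Write $\mu=\mu^Y$. Divide each pixel into a fixed number of cells $\Delta_i$ of Euclidean diameter less than $d_0$, so that a cell holds at most one object. Let $\Pi_i$ be the conditional expectation under $\mu$ given the configuration outside $\Delta_i$. On densities it acts by resampling the cell. The resampled content has density at most $C$ with respect to $\lambda$, and is empty with probability at least $c$.

For densities $f,g$ write $\mathcal D(f\|g)=\mu(f\log(f/g))$. We use the following chain inequality, taken from [16]:
$$\mathcal D(f\|\Pi_ig)=\mathcal D(f\|\Pi_if)+\mathcal D(\Pi_if\|\Pi_ig)\le\mathcal D(f\|\Pi_if)+\mathcal D(f\|g).$$
Suppose that $g$ is obtained from $f$ by a sequence of resamplings that uses each cell at most $s$ times. Iterating the chain inequality gives
$$\operatorname{Ent}(f\mu|\mu)=\mathcal D(f\|g)+\mu(f\log g)\le s\sum_i\mathcal D(f\|\Pi_if)+\log\|g\|_\infty. \tag{11}$$

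**Choice of the sequence.** Cut $V$ into blocks of side at most $\ell$ by corridors of width $2r+1$, whose total area is $v\le C|\Lambda|/\ell$. First resample each corridor cell once. The content of the corridors then has density at most $e^{Cv}$ with respect to $\lambda$. Under $\mu$ its density is at least $e^{-Cv}$ on admissible configurations, as one sees by emptying the $r$-neighborhood of the corridors.

Given the corridors, the blocks do not interact. In each block, make $s$ passes through the cells. From any start, one pass gives a density at most $e^{C\ell^2}$ with respect to the conditional Gibbs measure of the block. A pass, in either order, ends in the empty configuration with probability at least $e^{-C\ell^2}$. Each further pass therefore multiplies the oscillation of the density by at most $1-e^{-C\ell^2}$.

For a suitable $s\le e^{C\ell^2}$, the density in each block is at most $1+1/\ell$. Altogether $\|g\|_\infty\le e^{C|\Lambda|/\ell}$.

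**Entropy production.** Let $f_i(\gamma)=f(\gamma\setminus\Delta_i)$. This function does not depend on the content of $\Delta_i$, so the variational formula for the entropy gives
$$\mathcal D(f\|\Pi_if)\le\mu\big(f\log(f/f_i)-f+f_i\big)\le\mu\big((f-f_i)\log(f/f_i)\big).$$
Let $f$ be the density of $\nu_t$. By approximation we may suppose that the initial density is bounded away from zero. By reversibility,
$$-\frac d{dt}\operatorname{Ent}(\nu_t|\mu)=\int\sum_{\theta\in\gamma}a_\theta(\gamma)\big(f(\gamma)-f(\gamma\setminus\theta)\big)\log\frac{f(\gamma)}{f(\gamma\setminus\theta)}\,\mu(d\gamma)\ge c\sum_i\mathcal D(f\|\Pi_if).$$
With (11), this gives
$$\frac d{dt}\operatorname{Ent}(\nu_t|\mu)\le-e^{-C\ell^2}\big(\operatorname{Ent}(\nu_t|\mu)-C|\Lambda|/\ell\big)_+ .$$
Integrate, with $\ell=\lfloor c_2\sqrt{\log T}\rfloor$ and $c_2$ so small that $e^{C\ell^2}\le\sqrt T$. $\square$

## Appendix C. Proof of Theorem 5

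1) We couple one sweep with a time interval of length $\delta$, using the same proposals. Give each object a fresh standard exponential variable $e_\theta$, shared when the object is common to both processes. In the chain, an old object dies if $e_\theta\le\log(1+\delta a_\theta)$. In continuous time, an object dies when its integrated death rate reaches $e_\theta$.

Call *active* the proposals and the old objects with $e_\theta\le\delta\sup a$. A new discrepancy can appear only at an active object, and only in one of four cases:

- there is an old discrepancy within distance $2r$;
- there is another active object within distance $2r$;
- it is a proposal that dies within the interval;
- it is an old object with $\log(1+\delta a_\theta)<e_\theta\le\delta a_\theta$.

Let $u_k=\mathbb E|\gamma_k\triangle\gamma'_{k\delta}|$. By the hard core, the first case contributes at most $C\delta u_k$. The others contribute at most $C\delta^2|\Lambda|$. Thus $u_{k+1}\le(1+C\delta)u_k+C\delta^2|\Lambda|$, which gives the bound.

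2) Decide the deaths with independent uniform variables. An object dies whenever its variable is below $c\delta$. This proves the bound on $\mathbb E|\gamma_k\cap\gamma_0|$.

It also shows that $\gamma_k\setminus\gamma_0$ is contained in the set $\Xi$ of proposals whose variables have all exceeded $c\delta$. This set is a Poisson process of intensity $\zeta\le\sum_{j\ge0}z\delta(1-c\delta)^j=z/c$. For any measurable $F\subset\Gamma(V)$,
$$P(\gamma_k\setminus\gamma_0\in F)\le\mathbb E\sum_{\xi\subset\Xi}1_F(\xi)=\int_F\zeta^{|\xi|}\,\lambda(d\xi).$$
On $\Gamma(V)$ we have $|\xi|\le C|\Lambda|$ and $d\mu^Y/d\lambda\ge e^{-C|\Lambda|}$. The density bound follows. $\square$
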